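\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rH}{\mathrm H}
\newcommand{\rV}{\mathrm V}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{\underline{#1}}\ }

\title{Ceilings for Recursive Gadget Constructions in\\ Zero-Error Shannon Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several recent lower bounds on the Shannon capacity of odd cycles come from applying a recursion to one small gadget: Gao's product, the combining rules of Buys, Polak, and Zuiddam (BPZ), or Tandon's heterogeneous product. We bound what these recursions can achieve at any depth. We consider base gadgets whose main and auxiliary sets have the same size $a$, with $t$ private pairs and auxiliary classes of sizes $o,h,v$. In a heterogeneous step the neutral codebook is an auxiliary set built from the same inputs as the left gadget, as in Tandon's construction. The other codebooks are arbitrary.

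We show that binary heterogeneous recursion cannot exceed the rate $o+\sqrt{(h+v)^2+t^2}$, unless an independent set supplied to one of its steps already does. Up to scaling of the gadget, this threshold is exact for a two-sided version of the heterogeneous product. A second ceiling, with the same proviso, also covers BPZ rules of every arity. For the five-dimensional BPZ gadget in $C_7$, the two ceilings are below $3.25912$ and $3.25933$, whereas Tandon's bound is $3.25883\ldots$ and the Lov\'asz bound is $3.31766\ldots$.

For $t\le\min(h,v)$, a new construction shows that the best gain over $a$ available to BPZ rules has order exactly $t^2/\min(h,v)$. This can exceed the gain permitted by the binary ceiling by an unbounded factor. For $h=v$, in contrast, no BPZ construction of fixed length improves on the second-order gain in $t$ that Gao's recursion approaches.
\end{abstract}

\section{Introduction}

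A zero-error code of length $d$ for a channel with confusability graph $G$ is an independent set in the strong power $G^{\boxtimes d}$. The Shannon capacity $\Theta(G)=\sup_d\alpha(G^{\boxtimes d})^{1/d}$ measures the growth of the best such codes~\cite{Shannon}. Lov\'asz~\cite{Lovasz} determined $\Theta(C_5)=\sqrt5$ and proved $\Theta(C_7)\le3.31766\ldots$. The value of $\Theta(C_7)$ is still open.

\paragraph{Overview of progress on lower bounds for $C_7$.}
Polak and Schrijver~\cite{PS} found $367$ independent words in $C_7^{\boxtimes5}$, and Itty et al.~\cite{Itty} improved on the square of this code. Gao~\cite{Gao} isolated the structure responsible, called a gadget, and showed that it survives a binary product. BPZ found a better base gadget~\cite{BPZ} and then allowed combining rules with more inputs~\cite{BPZrepo}. Tandon~\cite{Tandon} made Gao's product heterogeneous by letting different parts of the auxiliary set use different codebooks. More recently, Pulikkoonattu~\cite{Pul}, working in a matching framework of Abdul-Hadi, reported a further improvement conditional on a counting estimate. Table~\ref{tab:history} lists these values.

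Tandon proposes to continue by optimizing codebooks, orientations, product trees, combining rules and terminal codes jointly, and by developing a two-sided heterogeneous product. This search space is infinite, so it is natural to ask how much it contains. To our knowledge, the only limit available so far has been the Lov\'asz bound itself.

\begin{table}[t]
\centering\small
\caption{Lower bounds on $\Theta(C_7)$, and limits on the recursions of Definition~\ref{def:rec} started from the BPZ gadget. The limits apply unless a supplied code already exceeds them.}\label{tab:history}
\begin{tabular}{lll}
\toprule
Source & Method & Value\\
\midrule
Polak and Schrijver~\cite{PS} & $367$ words in dimension $5$ & $3.25786596\ldots$\\
Itty et al.~\cite{Itty} & modified square & $3.25802073\ldots$\\
Gao~\cite{Gao} & binary recursion & $3.25878915\ldots$\\
BPZ~\cite{BPZ} & better base gadget & $3.25880536\ldots$\\
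BPZ~\cite{BPZrepo} & general combining rules & $3.25882798\ldots$\\
Tandon~\cite{Tandon} & heterogeneous products & $3.25883262\ldots$\\
Pulikkoonattu~\cite{Pul} & matching plans (conditional) & $3.25885212\ldots$\\
\midrule
\textbf{Theorem~\ref{thm:C7}} & \textbf{limit of binary recursions} & $\mathbf{<3.25912}$\\
\textbf{Theorem~\ref{thm:C7}} & \textbf{limit of gadget recursions} & $\mathbf{<3.25933}$\\
\midrule
Lov\'asz~\cite{Lovasz} & upper bound on $\Theta(C_7)$ & $3.31766720\ldots$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Our contribution and organization of the paper.}
Some proviso on codebooks is unavoidable, because a heterogeneous step accepts arbitrary independent sets and could simply be handed an excellent code. We therefore record the codes that are \emph{supplied} to each step: the one-sided codebooks, and the independent sets formed by joining a neutral class to the codebook words separated from it. We require the neutral codebook to come from the recursion, as it does in~\cite{Tandon}. Our ceilings say that a recursion cannot be the first to cross a certain rate. Section~\ref{sec:background} gives the definitions. Throughout, the base gadget has main and auxiliary sets of the same size $a$.

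Section~\ref{sec:binary} introduces a two-sided heterogeneous product and proves that binary recursion, one-sided or two-sided, has the ceiling
\[
\beta=o+\sqrt{(h+v)^2+t^2}.
\]
The two-sided product shows that $\beta$ is exact, up to scaling of the gadget (Theorem~\ref{thm:binary}). Section~\ref{sec:general} proves a ceiling that also allows all BPZ rules and terminal codes (Theorem~\ref{thm:general}). For the BPZ gadget in $C_7$, it shows that such a recursion cannot prove
\begin{align}\label{eq:intro}
\Theta(C_7)\ge3.25933
\end{align}
unless one of its supplied codes already proves it. Thus the search proposed in~\cite{Tandon} cannot by recursion close even $1\%$ of the remaining gap to the Lov\'asz bound. A single $368$-word code in $C_7^{\boxtimes5}$ would pass this ceiling.

Section~\ref{sec:tight} asks how much of the second ceiling is attainable. For $t\le\min(h,v)$, a new terminal code attains its gain over $a$ to within a factor of $12$ (Theorem~\ref{thm:order}). At each fixed length we also bound the second-order gain in $t$ of every BPZ construction, sharply when $h=v$ (Theorem~\ref{thm:second}).

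These are limits on methods. We prove no new upper or lower bound on $\Theta(C_7)$ itself.

\section{Problem Statement and Background}\label{sec:background}

Two vertices are \emph{confusable} if they are equal or adjacent, and $N(S)$ is the set of vertices confusable with a vertex of $S$. Two sets are \emph{separated} if no vertex of one is confusable with a vertex of the other. We fix a graph $G$ and call each coordinate of $G^{\boxtimes n}$ a \emph{block}. An independent set of size $M$ on $n$ blocks has \emph{rate} $M^{1/n}$. For the seven-cycle, $G=C_7^{\boxtimes5}$, so a rate $\lambda$ gives $\Theta(C_7)\ge\lambda^{1/5}$.

\subsection{Gadgets and the BPZ framework}

\begin{definition}[Gao gadget~\cite{Gao}]
A gadget consists of the following.
\begin{itemize}
\item An independent set $I$, the \emph{main code}, with $t$ disjoint \emph{private pairs} $(r_i,q_i)$. This means $q_i\notin I$ and $N(q_i)\cap I=\{r_i\}$.
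\item Independent sets $P^\rH,P^\rV$ that partition the endpoints of these pairs, each taking one endpoint of every pair.
\item An independent \emph{auxiliary set} $X$ with $X\cap N(P^\rH)\cap N(P^\rV)=\varnothing$.
\end{itemize}
Put $R=\{r_1,\dots,r_t\}$, $B=I\setminus R$, $X^\rH=X\cap N(P^\rH)$ and $X^\rV=X\cap N(P^\rV)$. The \emph{neutral class} is $X^0=X\setminus(X^\rH\cup X^\rV)$. The \emph{profile} is
\[
(a,t,s,o,h,v)=(|I|,t,|X|,|X^0|,|X^\rH|,|X^\rV|),
\]
and we write $u=h+v$. Exchanging $P^\rH$ and $P^\rV$ \emph{reverses the orientation}.
\end{definition}

BPZ~\cite{BPZrepo} use the labels $\mathcal L=\{B,N,A,D,O,H,V\}$ and declare the following pairs of labels separated:
\begin{align}\label{eq:labels}
BO,\ BH,\ BV,\ NA,\ ND,\ NO,\ NH,\ NV,\ AD,\ AH,\ DV.
\end{align}
A \emph{seven-family representation} is a collection of independent sets $F_\ell$, $\ell\in\mathcal L$, that are separated whenever their labels are. Every gadget gives one~\cite[Section 4.1]{Tandon}:
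\[
(F_B,F_N,F_A,F_D,F_O,F_H,F_V)=(B,X^0,X^\rV,X^\rH,R,P^\rH,P^\rV).
\]
Two words in $\mathcal L^m$ are separated if their labels are separated in some coordinate. A \emph{terminal code} is a set of pairwise separated words. Given $m$ representations, each word names a Cartesian product of families, and the union of these products is independent. An \emph{admissible combining rule} consists of terminal codes $T_\ell\subseteq\mathcal L^m$, $\ell\in\mathcal L$, such that every word of $T_\ell$ is separated from every word of $T_{\ell'}$ whenever $\ell,\ell'$ are separated. It turns $m$ representations into a new one.

\subsection{Gao's product and its heterogeneous refinement}

\begin{lemma}[Gao~\cite{Gao}]\label{lem:gao}
Gadgets $\mathcal G_L,\mathcal G_R$ give a gadget in the strong product of their graphs, with auxiliary set $X_L\times X_R$ and
\begin{align*}
B'&=(B_L\times B_R)\cup(P_L^\rH\times X_R^\rH)\cup(P_L^\rV\times X_R^\rV)\cup(X_L^\rH\times P_R^\rV)\cup(X_L^\rV\times P_R^\rH),\\
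R'&=(R_L\times X_R^0)\cup(X_L^0\times R_R),\\
P'^{\,\rH}&=(P_L^\rH\times X_R^0)\cup(X_L^0\times P_R^\rV),\qquad
P'^{\,\rV}=(P_L^\rV\times X_R^0)\cup(X_L^0\times P_R^\rH).
\end{align*}
Its parameters satisfy $o'=o_Lo_R+u_Lu_R$ and
\begin{align}\label{eq:at}
a'=(a_L-t_L)(a_R-t_R)+t_Ls_R+s_Lt_R,\qquad t'=t_Lo_R+o_Lt_R.
\end{align}
\end{lemma}

On seven-family representations this product is an admissible binary rule, called $S_{2a}$ in~\cite{BPZrepo,Tandon}.

\begin{lemma}[Tandon~{\cite[Theorem 1]{Tandon}}]\label{lem:het}
Let $J_0,J_\rH,J_\rV$ be independent sets in the graph of $\mathcal G_L$, with $J_0\cap N(P_L^\rH)\cap N(P_L^\rV)=\varnothing$. Split $J_0$ into $J_0^0,J_0^\rH,J_0^\rV$ in the same way as an auxiliary set. Put $Q_\rH=J_\rH\setminus N(X_L^0)$ and $Q_\rV=J_\rV\setminus N(X_L^0)$. Then the auxiliary set in Lemma~\ref{lem:gao} may be replaced by the one with classes
\begin{align}
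X'^{\,0}&=(J_0^0\times X_R^0)\cup(Q_\rH\times X_R^\rH)\cup(Q_\rV\times X_R^\rV),\nonumber\\
X'^{\,\rH}&=(J_0^\rH\times X_R^0)\cup((J_\rV\setminus Q_\rV)\times X_R^\rV),\label{eq:classes}\\
X'^{\,\rV}&=(J_0^\rV\times X_R^0)\cup((J_\rH\setminus Q_\rH)\times X_R^\rH).\nonumber
\end{align}
\end{lemma}

We call this the \emph{one-sided product} and $J_0$ its \emph{neutral codebook}. Gao's product is the case $J_0=J_\rH=J_\rV=X_L$. Two gadgets made from the same ordered pair of oriented inputs are \emph{siblings}. Siblings have the same $B,R,P^\rH,P^\rV$, so the auxiliary set of either one is a valid neutral codebook for the other.

\subsection{The recursions considered}

Fix a \emph{base gadget} in $G$ with profile $(a,t,a,o,h,v)$ and $t\ge1$. All seven base gadgets of~\cite{BPZ} have this form. The following definition includes the two-sided product, which is introduced in Lemma~\ref{lem:two} below.

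\begin{definition}[Recursions and supplied codes]\label{def:rec}
A \emph{binary recursion} is a finite sequence of gadgets that starts with the base gadget. Each later gadget is the Gao, one-sided or two-sided product of two earlier ones, each taken in either orientation. The neutral codebook must be the auxiliary set of the left input or of one of its siblings in the sequence. All other codebooks are arbitrary. The output is the last main code.

A \emph{gadget recursion} may in addition apply any admissible combining rules to these gadgets, followed by any terminal code.

The \emph{supplied codes} are the following independent sets:
\begin{center}
\begin{tabular}{ll}
one-sided step: & $J_\rH,\quad J_\rV,\quad X_L^0\cup Q_\rH,\quad X_L^0\cup Q_\rV$;\\
two-sided step: & $J,\quad X_L^0\cup Q,\quad X_R^0\cup Y$.
\end{tabular}
\end{center}
The other steps have no supplied codes. We write $\rho$ for the largest rate of a supplied code, with $\rho=0$ if there is none.
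\end{definition}

A supplied code of rate $\rho$ proves $\Theta(G)\ge\rho$ by itself. The question is therefore when a recursion can output more than it was given. The recursions of~\cite{Gao,BPZ,BPZrepo} have $\rho=0$. The construction in $C_7^{\boxtimes500}$ of~\cite{Tandon} is a gadget recursion with $\rho<367.4$ and output rate $367.54\ldots$; see Appendix~\ref{app}.

\section{The Exact Ceiling for Binary Recursion}\label{sec:binary}

\paragraph{A two-sided product.}
Remark 3 of~\cite{Tandon} asks for compatibility conditions under which both factors may use new codebooks. The left factor already separates $Q_\rH$ and $Q_\rV$ from $X_L^0$. Over these sets, the right factor only has to be separated from $X_R^0$.

\begin{lemma}[Two-sided product]\label{lem:two}
In Lemma~\ref{lem:het}, let $J_\rH=J_\rV=J$ and $Q=J\setminus N(X_L^0)$. Let $Y$ be an independent set in the graph of $\mathcal G_R$ that is separated from $X_R^0$. Then we again obtain a gadget if we take
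\[
X'^{\,0}=(J_0^0\times X_R^0)\cup(Q\times Y)
\]
and leave $X'^{\,\rH}$ and $X'^{\,\rV}$ as in \eqref{eq:classes}.
\end{lemma}

\begin{proof}
Only the independent set $Q\times Y$ is new. Its right factor separates it from every product whose right factor is $X_R^0$. Its left factor separates it from every product whose left factor is $J\setminus Q$ or $X_L^0$. These cases cover the rest of the auxiliary set and both of $P'^{\,\rH},P'^{\,\rV}$.
\end{proof}

\paragraph{The expected threshold.}
The nonseparated pairs among $B,A,V,H,D$ form a pentagon. Suppose that we could set aside $o$ words of $B$, together with the $o$ neutral words, as a noiseless alphabet of size $o$. The remaining pentagon would have weights $u-t,v,t,t,h$, and its usual two-letter code would have size $(u-t)^2+2tu=u^2+t^2$. This suggests the number
\begin{align}\label{eq:beta}
\beta=o+\sqrt{u^2+t^2}\ \le\ a+\frac{t^2}{2u},
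\end{align}
where the inequality assumes $u>0$.

\begin{theorem}[Exact ceiling for binary recursion]\label{thm:binary}
Let the base gadget have profile $(a,t,a,o,h,v)$.
\begin{enumerate}
\item[(a)] Every binary recursion has output rate at most $\max\{\beta,\rho\}$.
\item[(b)] Suppose that $t\le u$, and let $r$ be rational with $a\le r<\beta$. For some integer $K\ge1$ there is a graph with a gadget of profile $K(a,t,a,o,h,v)$, and a binary recursion from that gadget, such that every supplied code has rate $Kr$ and the output rate exceeds $Kr$.
\end{enumerate}
\end{theorem}

Since $\beta$ is homogeneous in the profile, part (b) shows that no smaller homogeneous function can replace it in part (a).

\begin{proof}
\step{Step 1: Three invariants.}
Let $\lambda=\max\{\beta,\rho\}$. From the base profile define
\[
\tau=\frac{t}{\lambda-o},\qquad \delta=1-\frac{u}{\lambda-o}.
\]
Since $\lambda\ge\beta$, we have $\delta\ge0$ and $(1-\delta)^2+\tau^2\le1$. In Steps 1--3, the size of every set on $n$ blocks is divided by $\lambda^n$. The product formulas are unchanged by this normalization. For a gadget $\mathcal G$ put $\mu_{\mathcal G}=t_{\mathcal G}/\tau$. We claim that every gadget of the recursion satisfies
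\begin{align}\label{eq:inv}
a_{\mathcal G}+\delta\mu_{\mathcal G}\le1,\qquad
s_{\mathcal G}+\delta\mu_{\mathcal G}\le1,\qquad
o_{\mathcal G}+\mu_{\mathcal G}\le1.
\end{align}
The first inequality gives (a). The base gadget has $\mu=(\lambda-o)/\lambda$, and all three hold with equality. Reversing the orientation changes none of these quantities. We proceed by induction on the number of blocks. By \eqref{eq:at}, a product has
\[
\mu'=\mu_Lo_R+o_L\mu_R\le\mu_L+\mu_R-2\mu_L\mu_R.
\]

\step{Step 2: The main code.}
The formula for $a'$ is increasing in $a_L,a_R,s_L,s_R$, because $a_L\ge t_L$ and $a_R\ge t_R$. Substituting the bounds from \eqref{eq:inv} gives
\[
a'\le(1-\delta\mu_L)(1-\delta\mu_R)+\tau^2\mu_L\mu_R.
\]
Hence $a'+\delta\mu'\le1+\bigl((1-\delta)^2+\tau^2-1\bigr)\mu_L\mu_R\le1$.

\step{Step 3: The auxiliary set.}
Let $j_0,o_0$ be the sizes of $J_0,J_0^0$. Siblings have the same $t$, so induction gives $j_0+\delta\mu_L\le1$ and $o_0+\mu_L\le1$. Write $s'=j_0o_R+s^*$, $o'=o_0o_R+o^*$ and $w=1-o_R$. Then
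\[
s'+\delta\mu'\le o_R+s^*+\delta o_L\mu_R,\qquad o'+\mu'\le o_R+o^*+o_L\mu_R.
\]
We also know that $\mu_R\le w$ and $u_R\le w-\delta\mu_R$. It therefore suffices to show
\begin{align}\label{eq:star}
s^*\le w-\delta o_L\mu_R,\qquad o^*\le(1-o_L)w.
\end{align}

In a one-sided step the supplied codes have size at most $1$. So $J_\rH,J_\rV$ have size at most $1$, and $Q_\rH,Q_\rV$ have size at most $1-o_L$. For Gao's product the same bounds follow from $s_L\le1$. In both cases $s^*\le u_R$ and $o^*\le(1-o_L)u_R$, which gives \eqref{eq:star}.

In a two-sided step, the sizes $j,q,y$ of $J,Q,Y$ satisfy $j\le1$, $q\le1-o_L$ and $y\le w$. Thus $o^*=qy\le(1-o_L)w$, and
\[
s^*=(j-q)u_R+qy\le(1-q)(w-\delta\mu_R)+qw=w-(1-q)\delta\mu_R\le w-\delta o_L\mu_R.
\]
This proves (a).

\step{Step 4: A graph for part (b).}
After scaling we may assume that $r$ is an integer. Take disjoint independent classes named $B,N,A,D,H,V,Y$, of sizes $a-t,o,v,h,t,t,r-o$. Put no edges between two classes listed together in \eqref{eq:labels}, and none between $N$ and $Y$. Join $H$ and $V$ by a perfect matching, and join all other pairs of classes completely. Then $I=B\cup H$, $P^\rH=H$, $P^\rV=V$ and $X=N\cup A\cup D$ form a gadget with the required profile. The set $Y$ is separated from $X^0=N$.

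Now square the gadget repeatedly, using Lemma~\ref{lem:two} with $J_0=X$, $J=X^0\cup Y$ and right codebook $Y$. Then $Q=Y$, and the new neutral class is $(X^0\times X^0)\cup(Y\times Y)$. For the next step use
\[
Y'=(X^0\times Y)\cup(Y\times X^0),
\]
which is independent and separated from the new neutral class. On $n$ blocks, $|X^0|+|Y|=r^n$. So every supplied code has rate $r$.

\step{Step 5: The output overtakes $r$.}
Divide sizes on $n$ blocks by $r^n$, and let $y,b$ be the sizes of $Y,B$. The neutral class has size $1-y$. Each squaring multiplies $y$, the number of private pairs, and the size of $X^\rH\cup X^\rV$ by the same factor $2(1-y)$. The last two quantities therefore always equal $\tau_0y$ and $\upsilon_0y$, where $\tau_0=t/(r-o)$ and $\upsilon_0=u/(r-o)$. Thus
\[
y'=2y(1-y),\qquad b'=b^2+2\tau_0\upsilon_0y^2.
\]
Put $\kappa=\upsilon_0-\tau_0\ge0$, and write $b=1-y+\kappa y+e$. Initially $e=0$, and expansion gives
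\[
e'=2e(1-y+\kappa y)+e^2+(\upsilon_0^2+\tau_0^2-1)y^2.
\]
The last coefficient is positive because $r<\beta$. After the first squaring we have $e>0$, and from then on $y\le1/2$. Hence $e'\ge e+e^2$ at all later steps, so $e\to\infty$. Eventually $b>1$, which proves (b).
\end{proof}

The number $\beta$ depends only on $a,t,o$, which are published for all the base gadgets of~\cite{BPZ}. Table~\ref{tab:cycles} gives the resulting ceilings.

\begin{table}[t]
\centering\small
\caption{Binary ceilings for the base gadgets of~\cite{BPZ} in $C_m^{\boxtimes d}$. Ceilings are rounded up and the other values are truncated.}\label{tab:cycles}
\begin{tabular}{rrlrrr}
\toprule
$m$ & $d$ & $(a,t,o)$ & Bound in~\cite{BPZ} & Ceiling $\beta^{1/d}$ & Lov\'asz bound\\
\midrule
7 & 5 & $(367,8,322)$ & 3.25880 & 3.25912 & 3.31766\\
11 & 3 & $(148,3,142)$ & 5.29450 & 5.29800 & 5.38630\\
13 & 6 & $(62530,1014,60502)$ & 6.30245 & 6.30413 & 6.40416\\
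15 & 4 & $(2842,3,2833)$ & 7.30160 & 7.30172 & 7.41714\\
19 & 4 & $(7666,2,7661)$ & 9.35719 & 9.35724 & 9.43477\\
21 & 4 & $(11441,10,11398)$ & 10.34245 & 10.34254 & 10.44103\\
23 & 4 & $(16466,30,16323)$ & 11.32822 & 11.32838 & 11.44619\\
\bottomrule
\end{tabular}
\end{table}

\section{A Ceiling for Heterogeneity Combined with BPZ Rules}\label{sec:general}

From now on assume $t\le\min(h,v)$. This is automatic when $I$ is a maximum independent set, because $(X\setminus X^\rH)\cup P^\rH$ is independent and has size $a-h+t$, and similarly for $v$.

Call $g\in[0,t]$ \emph{feasible} if there are angles $\theta_\rH,\theta_\rV\in[0,\pi/2]$ such that, with $c=\cos\theta_\rH\cos\theta_\rV$,
\begin{align}\label{eq:feas}
\sqrt h\sin\theta_\rH+\sqrt g\cos\theta_\rH\ge\sqrt t,\qquad
\sqrt v\sin\theta_\rV+\sqrt g\cos\theta_\rV\ge\sqrt t,\qquad
g\ge t\,\frac{1-c}{1+c}.
\end{align}
Let $\Lambda=a+\min\{g:g\text{ is feasible}\}$. Feasible values exist by Corollary~\ref{cor:explicit} below, and the minimum exists by compactness.

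\begin{theorem}[Ceiling for gadget recursion]\label{thm:general}
Let the base gadget have profile $(a,t,a,o,h,v)$ with $t\le\min(h,v)$. Every gadget recursion has output rate at most $\max\{\Lambda,\rho\}$.
\end{theorem}

Without heterogeneous steps, this is an application of Lov\'asz's method~\cite{Lovasz}, in its weighted form~\cite{Knuth}, to the graph of labels. A heterogeneous step uses words outside the seven families, and its gain depends on where those words lie. We show that the vectors can nevertheless be extended to every such codebook at no cost.

\subsection{Separation systems}

The following definition records the separations that a construction actually uses.

\begin{definition}[Separation system]
A \emph{system} on $n$ blocks is a finite indexed family of independent sets in $G^{\boxtimes n}$, called \emph{pieces}. Some pairs of distinct pieces are declared \emph{linked}, and linked pieces must be separated. A \emph{code} of the system is a union of pairwise linked pieces.

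The \emph{base system} has the seven base families as pieces, linked according to \eqref{eq:labels}. A system is \emph{recursive} if it arises from the base system by finitely many of the following operations.
\begin{itemize}
\item \emph{Product.} From two systems form all pieces $Y\times Z$. Link $Y\times Z$ to $Y'\times Z'$ if $Y,Y'$ are linked or $Z,Z'$ are linked.
\item \emph{Split.} Replace a piece by two sets that partition it. They are linked to each other and inherit its links.
\item \emph{Import.} Choose pairwise linked pieces $Y_1,\dots,Y_k$, with $k\ge0$, and any independent set $Z$ separated from them. Add $Z$ as a piece linked exactly to $Y_1,\dots,Y_k$. The \emph{imported code} is $Z\cup Y_1\cup\dots\cup Y_k$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop:system}
Let $\lambda\ge\Lambda$. If every code imported while building a recursive system has rate at most $\lambda$, then so does every code of the system.
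\end{proposition}

\begin{proof}
Given a vector $\Psi$, call a vector $z$ \emph{tight} if $\langle\Psi,z\rangle=\|z\|^2$. A \emph{model} of a system on $n$ blocks consists of a real vector $\Psi$ with $\|\Psi\|^2=\lambda^n$, and a tight vector $z_Y$ with $\|z_Y\|^2=|Y|$ for every piece $Y$. Linked pieces must have orthogonal vectors.

Given a model and a code of size $M$, the sum $z$ of the vectors of its pieces is tight and has $\|z\|^2=M$. The Cauchy--Schwarz inequality then gives $M\le\lambda^n$. So it suffices to construct a model.

\step{Step 1: Shrinking a vector.}
Let $z$ be tight and $\xi\in[0,1]$. Add a new unit vector $e$, orthogonal to the current space, and put
\[
z'=\xi z+\sqrt{\xi(1-\xi)}\,\|z\|\,e.
\]
Then $z'$ and $z-z'$ are tight and orthogonal, with squared norms $\xi\|z\|^2$ and $(1-\xi)\|z\|^2$. Both are orthogonal to every old vector that is orthogonal to $z$.

\step{Step 2: The base system.}
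Let $g=\Lambda-a$. At angle zero, the left sides of the first two inequalities in \eqref{eq:feas} equal $\sqrt g\le\sqrt t$. We may therefore decrease the angles until both are equalities. This does not decrease $c$, so the third inequality is preserved. In $\mathbb R^5$ take
\begin{gather*}
\Psi=(\sqrt v,\sqrt h,\sqrt g,\sqrt o,\sqrt{\lambda-\Lambda}),\qquad
z_A=\sqrt v\,e_1,\qquad z_D=\sqrt h\,e_2,\qquad z_N=\sqrt o\,e_4,\\
z_H=z_O=\sqrt t\,(\sin\theta_\rH\,e_2+\cos\theta_\rH\,e_3),\qquad
z_V=\sqrt t\,(\sin\theta_\rV\,e_1+\cos\theta_\rV\,e_3).
\end{gather*}
These vectors are tight, have the required norms, and are orthogonal for all pairs in \eqref{eq:labels} that do not involve $B$.

The projection of $\Psi$ onto the span of $z_H,z_V$ has squared norm $2t/(1+c)$. Its projection onto the orthogonal complement is tight, and has squared norm
\[
\lambda-\frac{2t}{1+c}\ge a+g-\frac{2t}{1+c}\ge a-t.
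\]
Shrinking this vector gives $z_B$.

\step{Step 3: The operations.}
For a product, take tensor products of the vectors. For a split, use $z'$ and $z-z'$ from Step 1. For an import, let $M=\sum_i|Y_i|$ and consider $\Psi-\sum_iz_{Y_i}$. This vector is tight, is orthogonal to each $z_{Y_i}$, and has squared norm $\lambda^n-M$. The assumption on imported codes says that $|Z|\le\lambda^n-M$. So the vector can be shrunk to give $z_Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Say that a system \emph{realizes} a seven-family representation if each family is a code of the system, and the pieces of families with separated labels are linked. By the definition of admissibility, a product of systems realizing the inputs of a combining rule realizes its output. Likewise, the output of a terminal code is a code of the product system. A main code $F_B\cup F_O$ is also a code of any system realizing its gadget. By Proposition~\ref{prop:system}, it remains to realize every gadget of the recursion in a recursive system that imports only supplied codes.

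We use induction on the number of blocks, and give siblings a common system. Once this system is built, we perform all imports that later steps require for any of these siblings:
\begin{itemize}
\item for a left codebook $J$, import $Q=J\setminus N(X^0)$ against the pieces of the relevant neutral class $X^0$, and then import $J\setminus Q$ against $Q$;
\item for a right codebook $Y$, import $Y$ against the pieces of $X^0$.
\end{itemize}
The imported codes are $X^0\cup Q$, $J$ and $X^0\cup Y$, all of which are supplied codes.

For an ordered pair of inputs, take the product of their enlarged systems. The rule $S_{2a}$ is admissible, so this system realizes Gao's product. In particular it contains all required links among $B',R',P'^{\,\rH},P'^{\,\rV}$, and these four sets consist of the same pieces for all siblings. For a heterogeneous product, the classes of $J_0$ belong to a sibling of $\mathcal G_L$. By induction they have the links of auxiliary classes in the left system. The remaining links are checked as follows.

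\emph{Within the auxiliary set.} Two products in \eqref{eq:classes} with the same right factor are linked through their left factors. Two with different right factors are linked through those. In Lemma~\ref{lem:two}, $Q\times Y$ is linked to the products over $X_R^0$ through $Y$, and to the others through $Q$.

\emph{The neutral class against $R',P'^{\,\rH},P'^{\,\rV}$.} Each of these three sets has a first part with right factor $X_R^0$ and a second part with left factor $X_L^0$. The product $J_0^0\times X_R^0$ is linked to the first parts on the left and to the second parts on the right. The products with left factor $Q_\rH$, $Q_\rV$ or $Q$ are linked to the first parts on the right and to the second parts on the left.

\emph{The class $X'^{\,\rV}$ against $P'^{\,\rH}$.} The product $J_0^\rV\times X_R^0$ is linked to $P_L^\rH\times X_R^0$ on the left and to $X_L^0\times P_R^\rV$ on the right. The product $(J_\rH\setminus Q_\rH)\times X_R^\rH$ is linked to both on the right. The case of $X'^{\,\rH}$ against $P'^{\,\rV}$ is symmetric.
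\end{proof}

\subsection{Explicit ceilings}

\begin{corollary}\label{cor:explicit}
If $t\le\min(h,v)$, then
\[
\Lambda\le a+\frac{t^2}{4}\Bigl(\frac1h+\frac1v\Bigr)
\qquad\text{and}\qquad
\Lambda\le a+(\sqrt5-2)\,t\le\frac{\sqrt5}{2}\,a.
\]
\end{corollary}

\begin{proof}
For the first bound, choose the angles so that $x=\tan(\theta_\rH/2)=\sqrt{t/(4h)}$ and $y=\tan(\theta_\rV/2)=\sqrt{t/(4v)}$. Put $g=t(x^2+y^2)$. Then $(1-c)/(1+c)=(x^2+y^2)/(1+x^2y^2)\le g/t$. Since $x\le1/2$,
\[
\sqrt h\sin\theta_\rH+\sqrt g\cos\theta_\rH\ge\sqrt t\,\frac{1+x(1-x^2)}{1+x^2}\ge\sqrt t,
\]
and the same holds for $v$.

For the second bound, let $\varphi=(\sqrt5-1)/2$, so that $\varphi+\varphi^2=1$. Give both angles sine $\varphi$ and cosine $\sqrt\varphi$, and put $g=\varphi^3t=(\sqrt5-2)t$. The first two left sides in \eqref{eq:feas} are at least $\sqrt t(\varphi+\varphi^2)$, and the third condition is an equality. Finally, $2t\le h+v\le a$.
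\end{proof}

The second bound is attained by the pentagon, whose gadget has profile $(2,1,2,0,1,1)$. For the seven-cycle we use \eqref{eq:feas} directly.

\begin{theorem}\label{thm:C7}
Start from the BPZ gadget in $C_7^{\boxtimes5}$, with profile $(367,8,367,322,26,19)$. Every binary recursion has output rate at most $\max\{322+\sqrt{2089},\rho\}$, and every gadget recursion has output rate at most $\max\{367.82,\rho\}$. The two constants satisfy
\[
(322+\sqrt{2089})^{1/5}<3.25912,\qquad 367.82^{1/5}<3.25933.
\]
\end{theorem}

\begin{proof}
The first claim is Theorem~\ref{thm:binary}(a). For the second, take $g=0.82$, $\cos\theta_\rH=0.92$ and $\cos\theta_\rV=0.885$. The conditions \eqref{eq:feas} hold because
\begin{align*}
\sqrt{3.9936}+0.92\sqrt{0.82}&>1.998+0.833>\sqrt8,\\
\sqrt{4.118725}+0.885\sqrt{0.82}&>2.029+0.801>\sqrt8,\\
8\cdot0.1858/1.8142&<0.82.
\end{align*}
Now apply Theorem~\ref{thm:general}. Finally, $3.25912^5>367.706>322+\sqrt{2089}$ and $3.25933^5>367.825$.
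\end{proof}

\begin{remark}[\textbf{What the ceilings leave open}]
A construction may escape Theorem~\ref{thm:C7} in three ways. It may use a different base gadget, or a neutral codebook from outside the recursion, which amounts to introducing a new gadget. It may use separations in $C_7^{\boxtimes n}$ that are not links of a recursive system. Or a direct search may find a supplied code, such as $X^0\cup Q$, that is itself above the ceiling. The value reported in~\cite{Pul} lies below both ceilings, but we do not claim that its construction fits our definitions.
\end{remark}

\section{How Much of the Ceiling Is Attainable?}\label{sec:tight}

Substituting the words of each rule into the next turns any BPZ recursion on $n$ blocks into a single terminal code on $n$ copies of the base gadget. Let $M_n$ be the largest size of an independent set given by such a terminal code, and put $\Gamma=\sup_nM_n^{1/n}$. Thus $\Gamma$ is the limit of the BPZ framework over all possible rules.

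\subsection{A terminal code for unbalanced gadgets}

The binary gain \eqref{eq:beta} is controlled by $h+v$, whereas Corollary~\ref{cor:explicit} is controlled by $\min(h,v)$. The next construction shows that this difference is real.

\begin{theorem}\label{thm:order}
Let the base gadget have profile $(a,t,a,o,h,v)$ with $t\le m=\min(h,v)$. Then
\[
a+\frac{t^2}{24m}\le\Gamma\le a+\frac{t^2}{2m}.
\]
In particular, $(\Gamma-a)/(\beta-a)\ge(h+v)/(12m)$, which is unbounded over profiles.
\end{theorem}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:general} and Corollary~\ref{cor:explicit}. For the lower bound, orient the gadget so that $m=v$, and put $E=X\setminus X^\rV$. The set $E$ is separated from $X^\rV$ and from $P^\rV$. The idea is to use $k$ blocks as one letter, with $k$ large enough that the rare class $X^\rV$ becomes common.

\step{Step 1: Five families on $k$ blocks.}
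Exponents denote Cartesian powers, and $B_0$ consists of the empty word. Define
\begin{gather*}
H_k=\bigcup_{i=1}^kB^{i-1}\times P^\rH\times E^{k-i},\qquad
V_k=\bigcup_{i=1}^kB^{i-1}\times P^\rV\times E^{k-i},\\
B_k=B^k\cup\bigcup_{i=1}^kB^{i-1}\times P^\rH\times(X^{k-i}\setminus E^{k-i}),\\
D_k=E^k,\qquad A_k=\bigcup_{l=1}^kE^{l-1}\times X^\rV\times B_{k-l}.
\end{gather*}
The sets $B_k,H_k,V_k$ are independent, and $B_k$ is separated from the other two. Indeed, terms with different $i$ are separated at the smaller index, and $B^k$ is separated from the $i$th term at position $i$. For equal $i$, the last $k-i$ coordinates separate $B_k$ from $H_k$ and $V_k$. Comparing the first positions that use $X^\rV$ shows in the same way that $A_k$ and $D_k$ are independent and separated.

The set $V_k$ is separated from $D_k$, since $P^\rV$ is separated from $E$. To see that $H_k$ is separated from $A_k$, compare terms with indices $i$ and $l$. If $i<l$, position $l$ compares $E$ with $X^\rV$. If $i=l$, it compares $P^\rH$ with $X^\rV$. If $i>l$, the last $k-l$ positions compare $H_{k-l}$ with $B_{k-l}$.

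These separations make the five products in
\begin{align}\label{eq:five}
(B_k\times B_k)\cup(H_k\times D_k)\cup(V_k\times A_k)\cup(D_k\times V_k)\cup(A_k\times H_k)
\end{align}
pairwise separated. Only the relations \eqref{eq:labels} were used, so \eqref{eq:five} is given by a terminal code on $2k$ blocks.

\step{Step 2: Counting.}
Put $\varepsilon=t/a$ and $p=v/a$, so that $\varepsilon\le p\le1/2$. Let
\[
\tau_k=\varepsilon\sum_{i=1}^k(1-\varepsilon)^{i-1}(1-p)^{k-i},\qquad
\eta_k=\sum_{l=1}^kp(1-p)^{l-1}\tau_{k-l}.
\]
Then $|H_k|=|V_k|=\tau_ka^k$. Since $|B_k|+|H_k|=(a-t)^k+\sum_i(a-t)^{i-1}ta^{k-i}=a^k$, we get $|B_k|=(1-\tau_k)a^k$ and $|A_k|+|D_k|=(1-\eta_k)a^k$. The size of \eqref{eq:five} is therefore
\[
a^{2k}\bigl((1-\tau_k)^2+2\tau_k(1-\eta_k)\bigr)=a^{2k}\bigl(1+\tau_k(\tau_k-2\eta_k)\bigr).
\]
Choose $k=\lceil1/(4p)\rceil$, so that $p(k-1)<1/4$. Then $\tau_k\ge\varepsilon k(1-p)^{k-1}\ge3\varepsilon k/4$. Also $\tau_j\le\varepsilon j$ for every $j$, so $2\eta_k\le p\varepsilon k(k-1)\le\varepsilon k/4$. The size is thus at least $a^{2k}(1+x)$ with $x=3\varepsilon^2k^2/8$. Since $\varepsilon k\le pk\le3/4$, we have $x\le27/128$ and hence $\ln(1+x)\ge8x/9$. Consequently
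\[
\Gamma\ge a\exp\Bigl(\frac{\varepsilon^2k}{6}\Bigr)\ge a\Bigl(1+\frac{\varepsilon^2}{24p}\Bigr)=a+\frac{t^2}{24v}.
\]
The last assertion of the theorem follows from \eqref{eq:beta}.
\end{proof}

\subsection{Second-order optimality of Gao's product}

The size given by a terminal code is a polynomial in the profile. We may therefore fix $a,o,h,v$ and regard $M_n$ as a function of a real parameter $t\to0$. By homogeneity, this describes gadgets in which $t$ is small compared with the other parameters.

\begin{theorem}\label{thm:second}
Fix $a=o+h+v$ with $h,v>0$, and fix $n$. As $t\to0$,
\begin{align}\label{eq:second}
M_n^{1/n}\le a+\frac{t^2}{8}\Bigl(\frac1h+\frac1v\Bigr)+O(t^3).
\end{align}
If $n$ is a power of two, repeated squaring with Gao's product has rate
\begin{align}\label{eq:gaosecond}
a+\Bigl(\frac1{2u}-\frac{a(1-\zeta^n)}{4u^2n}\Bigr)t^2+O(t^3),\qquad\text{where }\zeta=\frac{o-u}{a}.
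\end{align}
The implied constants may depend on $n,a,h,v$.
\end{theorem}

As $n\to\infty$, the coefficient in \eqref{eq:gaosecond} tends to $1/(2u)$, the coefficient of $t^2$ in $\beta$. So heterogeneity, with supplied codes below $\beta$, cannot improve this coefficient. When $h=v$ it also equals the coefficient in \eqref{eq:second}, and then no combining rule of any arity improves it either. Note that the gain in \eqref{eq:second} is half of the first gain in Corollary~\ref{cor:explicit}.

\begin{proof}
Normalize $a=1$. There are finitely many terminal codes of length $n$. Fix one, and write its size as $c_0+c_1t+c_2t^2+\cdots$. We show that $c_0\le1$, that $c_0=1$ implies $c_1\le0$, and that $c_0=1$, $c_1=0$ imply $c_2\le n(1/h+1/v)/8$. This gives \eqref{eq:second}.

\step{Step 1: Words as cylinders.}
Replacing $O$ by $H$ preserves all separations and sizes, so assume that $O$ does not occur. Call $H$ and $V$ \emph{marks}. Say that $H$ \emph{hits} $D$ and that $V$ \emph{hits} $A$. By \eqref{eq:labels}, a mark is separated from $B$ and from the two letters of $\{N,A,D\}$ that it does not hit, and from nothing else.

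Let $x\in\{N,A,D\}^n$ have independent coordinates with probabilities $o,v,h$. If $o=0$, omit $N$ and all words containing it. A word $w$ \emph{covers} $x$ if $x_i=w_i$ whenever $w_i\in\{N,A,D\}$. Its contribution to the size is
\[
\Pr(w\text{ covers }x)\,(1-t)^{\#B}\,t^{\#\text{marks}}.
\]
We use one observation repeatedly:
\begin{itemize}
\item[$(*)$] If two distinct codewords cover $x$, then at some position $i$ one has a mark, and the other either has $B$ or has a letter $x_i$ not hit by that mark.
\end{itemize}
In particular, codewords with the same set of marked positions cover disjoint events.

\step{Step 2: Orders zero and one.}
The unmarked words give $c_0\le1$. Suppose $c_0=1$. Then each $x$ is covered by a unique unmarked word. Let $Z_i$ be the event that this word has $B$ at position $i$. Let $E_i$ be the event that $x$ is covered by a word whose only mark is at $i$. Neither event depends on $x_i$.

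Given $x\in E_i$, change $x_i$ to the letter hit by that mark. By $(*)$, the resulting point is in $Z_i$, so $x\in Z_i$. Thus
\[
c_1=\sum_i\bigl(\Pr(E_i)-\Pr(Z_i)\bigr)\le0.
\]
Suppose $c_1=0$. Then $E_i=Z_i$ for every $i$. For $x\in Z_i$, let $w^i(x)$ be the word marked only at $i$ that covers $x$.

\step{Step 3: Order two.}
For $i\ne j$ define the events
\begin{gather*}
Z_{ij}=Z_i\cap Z_j,\qquad B_{ij}=\{x\in Z_i: w^i(x)_j=B\},\\
E_{ij}=\{x\text{ is covered by a word marked exactly at }i\text{ and }j\}.
\end{gather*}
Each is a union of sets covered by words that leave both $x_i$ and $x_j$ free. So none of them depends on $x_i$ or $x_j$. Expanding the contributions gives
\[
c_2=\sum_{i<j}\bigl(\Pr(Z_{ij})-\Pr(B_{ij})-\Pr(B_{ji})+\Pr(E_{ij})\bigr).
\]
Given $x\in E_{ij}$, change $x_i,x_j$ to the letters hit by the two marks, and call the result $x^*$. Applying $(*)$ to the doubly marked word and the unmarked word covering $x^*$ shows that $x^*\in Z_i\cup Z_j$. If $x^*\in Z_i$, applying it to the doubly marked word and $w^i(x^*)$ shows that $x^*\in B_{ij}$. Symmetrically, $x^*\in Z_j$ implies $x^*\in B_{ji}$. Hence
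\[
E_{ij}\subseteq B_{ij}\cup B_{ji},\qquad E_{ij}\cap Z_{ij}\subseteq B_{ij}\cap B_{ji}.
\]
Put $W_{ij}=Z_{ij}\setminus(B_{ij}\cup B_{ji})$. Comparing indicator functions on and off $Z_{ij}$ gives
\begin{align}\label{eq:mutual}
c_2\le\sum_{i<j}\Pr(W_{ij}).
\end{align}

\step{Step 4: A second-moment bound.}
Let $f(A)=1/v$, $f(D)=-1/h$ and $f(N)=0$. Then $\mathbb Ef=0$, $\mathbb E|f|=2$ and $\mathbb Ef^2=1/h+1/v$. Let $\sigma_i(x)$ be $+1$ or $-1$ according as the mark of $w^i(x)$ is $V$ or $H$, and let it be $0$ off $Z_i$. This sign does not depend on $x_i$. Put $\chi_i=\sigma_if(x_i)$. Then $\chi_i>0$ exactly when the mark hits $x_i$.

Condition on all coordinates other than $i$ and $j$. There are three cases.
\begin{itemize}
\item Off $Z_{ij}$, we have $\chi_i\chi_j=0$.
\item On $B_{ij}$, neither $\sigma_i$ nor $\sigma_j$ depends on $x_j$. Averaging $\chi_i\chi_j$ over $x_j$ gives zero. The event $B_{ji}$ is symmetric.
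\item On $W_{ij}$, consider the four points with $x_i,x_j\in\{A,D\}$. By $(*)$ applied to $w^i(x)$ and $w^j(x)$, at none of them are $\chi_i$ and $\chi_j$ both positive. Each of the two is positive at exactly two of the points, so they have opposite signs at all four. The conditional mean of $\chi_i\chi_j$ is thus $-(\mathbb E|f|)^2=-4$.
\end{itemize}
The count in the last case is the familiar one from the two-player hat-guessing puzzle. We obtain $\mathbb E\chi_i\chi_j=-4\Pr(W_{ij})$, and hence
\[
0\le\mathbb E\Bigl(\sum_i\chi_i\Bigr)^2\le n\Bigl(\frac1h+\frac1v\Bigr)-8\sum_{i<j}\Pr(W_{ij}).
\]
Together with \eqref{eq:mutual}, this proves \eqref{eq:second}.

\step{Step 5: Gao's recursion.}
Use the subscript $n$ for the gadget on $n$ blocks, still with $a=1$. Lemma~\ref{lem:gao} gives $s_n=1$ and $o_n-u_n=\zeta^n$. Squaring multiplies both $t_n$ and $u_n$ by $2o_n$, so $t_n=t(1-\zeta^n)/(2u)$. Moreover
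\[
a_{2n}=a_n^2+t_n^2+2t_n(1-a_n).
\]
Thus $a_n=1+\gamma_nt^2+O(t^3)$, where $\gamma_1=0$ and $\gamma_{2n}=2\gamma_n+(1-\zeta^n)^2/(4u^2)$. Since $1-\zeta=2u$, the solution is $\gamma_n=n/(2u)-(1-\zeta^n)/(4u^2)$. Taking $n$th roots and undoing the normalization gives \eqref{eq:gaosecond}.
\end{proof}

\section{Concluding Remarks and Open Problems}

For the BPZ gadget in $C_7$, recursion can add at most $0.82$ to the base size $367$ unless it is supplied with a better code. Tandon's construction already adds more than $0.54$. Substantially larger improvements need a new base gadget or new information about the graph. Our results also suggest what to look for in a gadget. At the level of general rules, the gain is governed by $t^2/\min(h,v)$, so it pays to make just one of the two one-sided classes small.

Three questions remain. First, the error term in Theorem~\ref{thm:second} is not uniform in $n$, so that theorem does not bound $\Gamma$. Does the factor of two between \eqref{eq:second} and Corollary~\ref{cor:explicit} persist for $\Gamma$? For $o=0$, this asks how far the Shannon capacity of a weighted pentagon can lie below its Lov\'asz number. Second, we do not know whether the coefficient in \eqref{eq:second} is best possible when $h\ne v$. Third, Theorem~\ref{thm:binary}(b) uses the two-sided product, and the exact threshold of the one-sided product may be smaller than $\beta$.

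\begin{thebibliography}{99}
\bibitem{Shannon} C. E. Shannon, ``The zero error capacity of a noisy channel,'' \emph{IRE Trans. Inf. Theory}, vol. 2, pp. 8--19, 1956.
\bibitem{Lovasz} L. Lov\'asz, ``On the Shannon capacity of a graph,'' \emph{IEEE Trans. Inf. Theory}, vol. 25, pp. 1--7, 1979.
\bibitem{PS} S. C. Polak and A. Schrijver, ``New lower bound on the Shannon capacity of $C_7$ from circular graphs,'' \emph{Inf. Process. Lett.}, vol. 143, pp. 37--40, 2019.
\bibitem{Itty} N. Itty, C. D. Rosin, C. Carstensen, and D. Reichman, ``Improved lower bounds for the Shannon capacity of odd cycles,'' arXiv:2607.21517, 2026.
\bibitem{Gao} Y. Gao, ``A recursive construction improving the lower bound on the Shannon capacity of $C_7$,'' arXiv:2607.27869, 2026.
\bibitem{BPZ} P. Buys, S. Polak, and J. Zuiddam, ``Lean-verified lower bounds for the Shannon capacity of odd cycles,'' arXiv:2607.29681, 2026.
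\bibitem{BPZrepo} P. Buys, S. Polak, and J. Zuiddam, Lean repository \texttt{spectra-research/shannon-capacity-lean}, commit \texttt{aa21eeb}, 2026, as described in Section 4.1 of~\cite{Tandon}.
\bibitem{Tandon} R. Tandon, ``Strengthening recursive constructions for zero-error Shannon capacity,'' arXiv:2608.30273, 2026.
\bibitem{Pul} R. Pulikkoonattu, ``Two matching queries for the Shannon capacity of the seven-cycle graph $C_7$,'' arXiv:2612.33533, 2026.
\bibitem{Knuth} D. E. Knuth, ``The sandwich theorem,'' \emph{Electron. J. Combin.}, vol. 1, article A1, 1994.
\end{thebibliography}

\appendix
\section{The Supplied Codes in Tandon's Construction}\label{app}

Appendix B of~\cite{Tandon} lists the nine heterogeneous products used in its main theorem. In each of them the neutral codebook is the auxiliary set of the left input or of a sibling. The resulting gadgets are combined by one ternary rule and one terminal code, so the construction is a gadget recursion. The largest supplied codes of each kind have the following sizes.
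\begin{center}\small
\begin{tabular}{rrr}
\toprule
Blocks & Largest codebook $J$ & Largest set $X_L^0\cup Q$\\
\midrule
$2$ & $134753$ & $105709+28980$\\
$3$ & $49495055$ & $35342398+14088465$\\
$6$ & $2455726444728097$ & $1446768903083453+841760069965664$\\
\bottomrule
\end{tabular}
\end{center}
In each row the second size is smaller than the first. Moreover $367.4^2>134982$, $367.4^3>49592000$ and $367.4^6>2.459\cdot10^{15}$. Hence $\rho<367.4$, which is below both constants of Theorem~\ref{thm:C7}.

\end{document}
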